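\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\white}{\mathcal{W}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}[1]{\|#1\|_{\Omega}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[The exact error order of the rational SPDE approach]
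{The exact order of the strong error in the rational SPDE approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rational SPDE approach approximates the Gaussian random field solving
$L^\beta u=\white$ on a bounded domain in $\bbR^d$ by means of a rational
function of degree $m$ of a finite element operator with mesh width $h$.
The error bound of Bolin and Kirchner for this method contains a negative power
of $h$, and its rate in $m$ does not reflect the smoothness of $u$.

We determine the exact order of the smallest attainable mean-square error, for
every admissible operator and uniformly in $h$ and $m$. It is the sum of the
finite element error and a term which depends only on $m$, $\beta$ and the
spectrum of $L$. Explicit coefficients make this term
$O\bigl(m^{1/2-\beta/d}e^{-2\pi\sqrt{(\beta-d/4)m}}\bigr)$. The exponential factor
is optimal for every operator. The power of $m$ is optimal for all operators in
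one dimension and for the Mat\'ern operator on almost every box. It is smaller
than for approximation on a continuum, and it depends on the multiplicities of the
eigenvalues: on the square and on the cube we find different exact orders.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian random fields with adjustable smoothness are basic models in spatial
statistics. Following \citet{whittle63} and \citet{lindgren11}, they are often
specified on a bounded domain $\cD\subset\bbR^d$ through the stochastic partial
differential equation (SPDE)
\begin{equation}\label{e:spde}
 L^\beta u=\white\quad\text{in }\cD .
\end{equation}
Here $L$ is an elliptic operator of second order, $\white$ is Gaussian white
noise, and $\beta>d/4$. The smoothness parameter of $u$ is $\nu:=2\beta-d/2$.

The rational SPDE approach of \citet{bk20} makes \eqref{e:spde} accessible to
sparse matrix methods for all such $\beta$. The operator $L$ is replaced by a
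finite element operator $L_h$, and $x^{-\beta}$ by a rational function $r$ with
numerator degree $m$ and denominator degree $m+m_\beta$, where
$m_\beta:=\max\{1,\lfloor\beta\rfloor\}$. For $\beta\notin\bbN$, their main result
(Theorem~3.3) bounds the mean-square error of $r(L_h)\white_h$ by a multiple of
\begin{equation}\label{e:old}
 h^{\min\{\nu,2\}}
 +h^{\min\{2(\beta-1),0\}-d/2}\,e^{-2\pi\sqrt{|\beta-m_\beta|m}} .
\end{equation}
For fixed $m$ this bound diverges under mesh refinement. Since $m$ governs the
sparsity of the matrices used for inference, one would like to know which accuracy
a given degree really permits.

In this work we answer this question up to constant factors. Let $\eps(h)$ denote
the order of the finite element error, which is $h^{\min\{\nu,2\}}$ unless $\nu=2$.
We obtain three results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are explicit rational functions of the same degrees, independent of
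the mesh, whose error is at most a multiple of
\begin{equation}\label{e:new}
 \eps(h)+m^{1/2-\beta/d}\,e^{-2\pi\sqrt{(\beta-d/4)m}} .
\end{equation}
\item For every operator, the smallest error over all coefficients is of the exact
order $\eps(h)+Z_{2m}$, where $Z_{2m}$ is the minimal weighted norm of a Blaschke
product of degree $2m$ on the spectrum of $L$.
\item For every operator, the second term in \eqref{e:new} is optimal up to a
power of $m$. Under a weak separation condition on the eigenvalues, which always
holds if $d=1$, \eqref{e:new} is the exact order. We also find the exact orders
for the Mat\'ern operator on the square and the cube, where this condition fails.
\end{enumerate}
The power of $m$ in \eqref{e:new} is an effect of the discrete spectrum. We show
that it becomes $m^{1/4}$ if one rational function has to serve a continuum of
operators.

Earlier results are reviewed in \S\ref{sec:earlier}. In \S\ref{sec:rational} we
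construct the approximation and state the error bounds. The choice of the degree
and the role of the eigenvalues in computations are the subject of
\S\ref{sec:comp}. Examples follow in \S\ref{sec:examples} and a discussion in
\S\ref{sec:discussion}. Four appendices contain the proofs, concerning (A) the
finite element error, (B) the reduction to Blaschke products, (C) the upper
bounds, and (D) the lower bounds.

\section{Error bounds in the fractional case so far}\label{sec:earlier}

\citet{bkk20} analyzed the strong error of a finite element method for
\eqref{e:spde} combined with the sinc quadrature of \citet{bp15}. \citet{ck20}
extended this to Sobolev and H\"older norms. On closed surfaces, \citet{bgl24}
estimated the quadrature error before discretizing in space, so that this part of
their bound is independent of the mesh. These results concern one particular
family of rational functions.

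The bound \eqref{e:old} is obtained from the best uniform approximation of
$x^{\beta-m_\beta}$ and the theorem of \citet{stahl03}. The same route leads to the
term $h^{-d/2}e^{-2\pi\sqrt{(2\beta-\lfloor2\beta\rfloor)m}}$ in the covariance
error of \citet{bsx24}, and the analysis of mass lumping by \citet{abs26} also uses
best uniform approximations. \citet{jkl26} proposed a mesh-independent norm for
choosing the coefficients, but their convergence rates are conditional.

In approximation theory, \citet[Theorem~2.1]{bbl22} bounded the relative error of
rational interpolants of Markov functions by a Blaschke product. Our upper bounds
start from this estimate. With their nodes for the spectral interval of $L_h$, the
relative error is about $\exp(-\pi^2m/|\log h|)$. The best approximation error
for $x^\gamma$ in $L_p(0,1)$ is of order $m^{1/(2p)}e^{-2\pi\sqrt{(\gamma+1/p)m}}$
\citep{vya81,and88}; see \citet{and94} for Markov functions. This suggests the
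exponential factor in \eqref{e:new}, together with the prefactor $m^{1/4}$.

However, the error of $r(L_h)\white_h$ depends only on the values of $r$ at
finitely many eigenvalues, and $r$ may even have poles between them. Lower bounds
on a continuum therefore do not apply, and by \eqref{e:new} the order they suggest
is not the correct one. That a discrete spectrum can accelerate rational methods
is known in numerical linear algebra, at the level of $n$th root asymptotics
\citep{bg12}. We are not aware of an earlier lower bound for the strong error that
holds for all coefficients and accounts for the degree $m$.

\section{Optimal rational approximations for fractional SPDEs}\label{sec:rational}

We fix the setting in \S\ref{subsec:equation}--\S\ref{subsec:discrete}, construct
the approximation in \S\ref{subsec:approx}, and state the error bounds in
\S\ref{subsec:error}.

\subsection{The fractional equation and its spectrum}\label{subsec:equation}

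Our assumptions are those of \citet{bk20}, and they are in force throughout. The
domain $\cD\subset\bbR^d$, $d\in\{1,2,3\}$, is a bounded open convex polytope, and
$Lv=-\nabla\cdot(\bH\nabla v)+\kappa^2v$ carries homogeneous Dirichlet or Neumann
conditions. Its bilinear form $a_L$ is defined on $V=H_0^1(\cD)$ or $V=H^1(\cD)$,
respectively. The coefficients satisfy:
\begin{enumerate}[label=\Roman*.]
\item $\bH$ is symmetric, Lipschitz continuous and uniformly positive definite;
\item $\kappa\in L_\infty(\cD)$, and $\operatorname{ess\,inf}\kappa>0$ in the
Neumann case.
\end{enumerate}
Let $\beta>d/4$. Integer exponents need no rational approximation, so we assume
that $\alpha:=\beta-\lfloor\beta\rfloor\in(0,1)$. The norms of $L_2(\cD)$ and
$L_2(\Omega;L_2(\cD))$ are written $\|\cdot\|$ and $\ms{\cdot}$. The constants
hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $\cD$, $L$, $\beta$ and
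the quasi-uniformity of the meshes. They do not depend on $h$, on any degree, or
on any nodes.

Let $\{e_j\}$ be an orthonormal eigenbasis of $L$, with nondecreasing eigenvalues
$\lambda_j>0$. The \emph{distinct} eigenvalues are denoted by
$\Lambda_1<\Lambda_2<\dots$. Weyl's law (see Lemma~\ref{lem:weyl}) gives
$\lambda_j\eqsim j^{2/d}$, and hence, for $\lambda_1\le x\le X$,
\begin{equation}\label{e:sums}
 S(x):=\sum_{\lambda_j\ge x}\lambda_j^{-2\beta}\eqsim x^{-\nu},
 \qquad
 \sum_{x\le\lambda_j\le X}\lambda_j^{-d/2}\lesssim1+\log(X/x).
\end{equation}
The upper bounds hold for all $0<x\le X$. The solution of \eqref{e:spde} is
$u=\sum_j\lambda_j^{-\beta}\white(e_j)e_j$.

\subsection{The finite element model}\label{subsec:discrete}

Let $V_h\subset V$, $h\in(0,1)$, be the spaces of continuous piecewise linear
functions on a shape-regular, quasi-uniform family of triangulations, and let
$\Pi_h$ be the $L_2(\cD)$-orthogonal projection onto $V_h$. The operator $L_h$
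represents $a_L$ on $V_h$. Its eigenvalues are
$\lambda_{1,h}\le\dots\le\lambda_{n_h,h}$. We define $\white_h$ by
$(\white_h,v)=\white(v)$ for $v\in V_h$, and set $u_h:=L_h^{-\beta}\white_h$ and
\[
 \eps(h):=\begin{cases}h^{\min\{\nu,2\}},&\nu\ne2,\\
 h^2\sqrt{\log(e/h)},&\nu=2.\end{cases}
\]
We need the finite element error estimate in the following two-sided form.

\begin{proposition}\label{prop:fem}
For all $h$ we have $\ms{u-\Pi_hu}\eqsim\ms{u-u_h}\eqsim\eps(h)$.
\end{proposition}

The lower bound carries over to every $V_h$-valued random variable. At the single
value $\nu=2$, the logarithm therefore has to be inserted in \eqref{e:old} as well.

\subsection{The rational approximation}\label{subsec:approx}

Let $\cR_m$ be the set of real rational functions with numerator degree at most
$m$ and denominator degree at most $m+m_\beta$. Put
\[
 E_h(r):=\ms{u-r(L_h)\white_h},\qquad \cE(h,m):=\inf_{r\in\cR_m}E_h(r),
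\]
with $E_h(r):=\infty$ if $r$ has a pole at an eigenvalue of $L_h$. Thus $\cE(h,m)$
is the smallest error of any rational SPDE approximation of degree $m$, even if
its coefficients are tuned to the mesh.

Let $\cB_N$ be the set of Blaschke products
\begin{equation}\label{e:blaschke}
 B(x)=\prod_{k=1}^N\frac{\sqrt x-\sqrt{x_k}}{\sqrt x+\sqrt{x_k}},\qquad x>0,
\end{equation}
with nodes $x_1,\dots,x_N>0$, which may coincide. We write
$\omega(x):=\prod_k(x-x_k)$. For $N=2m$, the positive measure
\[
 \mathrm{d}\varsigma(t):=\frac{\sin\pi\alpha}{\pi}\,\frac{t^{-\alpha}}{\omega(-t)}\rd t,
 \qquad t>0,
\]
has finite moments up to order $2m-1$. It therefore has a Gauss rule, exact up to
this degree, with points $t_1,\dots,t_m>0$ and weights $w_1,\dots,w_m>0$. We define
\begin{equation}\label{e:rB}
 r_B(x):=x^{-\lfloor\beta\rfloor}\sum_{i=1}^m\frac{w_i\,\omega(-t_i)}{x+t_i}.
\end{equation}
Then $r_B\in\cR_m$. The sum is the classical multipoint Pad\'e approximant of
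$x^{-\alpha}$ \citep[see][\S2]{bbl22}.

It remains to choose the nodes. Fix an integer $0\le J\le\sqrt{2m}$, and put
$\Lambda:=\Lambda_{J+1}$ and $y_k:=\pi\sqrt{k/\nu}$. Let $n\ge0$ be the largest
integer with
\begin{equation}\label{e:n}
 J+n+2\nu\pi^{-2}(y_n+1)\le2m,
\end{equation}
and let $n:=0$ if there is none. We take the nodes
\begin{equation}\label{e:nodes}
 \Lambda_1,\dots,\Lambda_J;\qquad
 \Lambda e^{2(y_n-y_k)}\ \ (1\le k\le n);\qquad
 \Lambda\ \ (2m-J-n\text{ times}),
\end{equation}
and denote the resulting function \eqref{e:rB} by $r_{m,J}$. The first group
removes the error on the lowest eigenspaces. The second group has the square-root
spacing of \citet{gan76}, and the third compensates for cutting it off at
$\Lambda$. Spending $O(\sqrt m)$ nodes on the first group changes
$e^{-c\sqrt m}$ only by a constant factor. In return, the other nodes start at
$\Lambda_{J+1}$ instead of $\Lambda_1$.

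\subsection{Upper and lower error bounds}\label{subsec:error}

In the following statements, note that
$\pi\sqrt{2\nu m}=2\pi\sqrt{(\beta-d/4)m}$ and $1/2-\beta/d=1/4-\nu/(2d)$.

\begin{theorem}\label{thm:upper}
For all $h$, all $m\in\bbN$ and $0\le J\le\sqrt{2m}$,
\[
 E_h(r_{m,J})\lesssim\eps(h)+m^{1/4}\Lambda_{J+1}^{-\nu/2}e^{-\pi\sqrt{2\nu m}} .
\]
In particular, for $J=\lfloor\sqrt{2m}\rfloor$,
\begin{equation}\label{e:upper}
 \cE(h,m)\le E_h(r_{m,J})\lesssim\eps(h)+m^{1/2-\beta/d}e^{-\pi\sqrt{2\nu m}} .
\end{equation}
\end{theorem}

\begin{remark}
Whatever the value of $h$, the expression \eqref{e:old} is at least
$e^{-2\pi\sqrt{\alpha m}}$ if $\beta>1$, and at least
$e^{-\pi\nu\sqrt{(1-\beta)m}}$ if $\beta<1$. In the first case $4\alpha<2\nu$, and
in the second $\nu^2(1-\beta)<2\nu$. Hence \eqref{e:upper} improves the exponent
for every admissible $\beta$.
\end{remark}

The next theorem identifies the order of the smallest error for every operator.
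Define
\begin{equation}\label{e:Z}
 \|B\|_L^2:=\sum_{j\in\bbN}\lambda_j^{-2\beta}B(\lambda_j)^2,
 \qquad Z_N:=\inf_{B\in\cB_N}\|B\|_L .
\end{equation}

\begin{theorem}\label{thm:exact}
For all $h$ and all $m\in\bbN$,
\[
 \cE(h,m)\eqsim\eps(h)+Z_{2m}.
\]
This order is attained by functions \eqref{e:rB} that do not depend on $h$.
\end{theorem}

Thus, tuning the coefficients to the mesh gains at most a constant factor. The same
is true of admitting complex poles or poles between the eigenvalues.

The size of $Z_{2m}$ depends on how many eigenvalues can be told apart. We measure
this on the scale $s_j:=\frac12\log\lambda_j$.

\begin{definition}\label{def:res}
Let $\psi(x)=x^\theta(\log x)^{-\vartheta}$ with $\theta>0$ and $\vartheta\ge0$.
The spectrum of $L$ has \emph{resolution $\psi$} if there are $A,c>0$ such that,
for all large $s$, the interval $[s,s+s^{-4})$ contains at least
$c\,s^{-4}\psi(e^{2s})$ points $s_j$ whose mutual distances are at least $e^{-As}$.
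\end{definition}

\begin{theorem}\label{thm:lower}
The following estimates hold for all $h$ and all $m\in\bbN$.
\begin{enumerate}[label=\normalfont(\roman*),leftmargin=*]
\item If the spectrum has resolution $\psi$, then
\[
 \cE(h,m)\gtrsim\eps(h)+m^{\frac14-\frac{\nu}{4\theta}}
 (\log2m)^{-\frac{\nu\vartheta}{2\theta}}e^{-\pi\sqrt{2\nu m}} .
\]
If also $\#\{j:\Lambda_j\le x\}\lesssim\psi(x)$ for large $x$, then the two sides
are of the same order, and this order is attained by
$r_{m,\lfloor\sqrt{2m}\rfloor}$.
\item For every operator,
$\cE(h,m)\gtrsim\eps(h)+m^{1/4-3\nu/2}e^{-\pi\sqrt{2\nu m}}$.
\item Suppose that there are $k\in\bbN$ and $A'\ge0$ with
\begin{equation}\label{e:sep}
 \lambda_{j+k}-\lambda_j\gtrsim\lambda_j^{-A'}\quad\text{for all large }j .
\end{equation}
Then $\cE(h,m)\eqsim\eps(h)+m^{1/2-\beta/d}e^{-\pi\sqrt{2\nu m}}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:fem} is proved in Appendix~\ref{app:fem}, and
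Theorems~\ref{thm:exact}, \ref{thm:upper} and \ref{thm:lower} in
Appendices~\ref{app:blaschke}, \ref{app:upper} and \ref{app:lower}, respectively.

\section{Computational aspects}\label{sec:comp}

Since $r_{m,J}\in\cR_m$, the sparse formulas for inference in \citet[\S4]{bk20}
remain applicable. By \eqref{e:rB}, applying $r_{m,J}(L_h)$ requires
$m+\lfloor\beta\rfloor$ symmetric positive definite solves.

For $J=0$ no eigenvalue has to be computed. One may take any fixed
$\Lambda\in(0,\lambda_1]$ in \eqref{e:nodes}, and Appendix~\ref{app:upper} shows
that, with a constant depending also on $\Lambda$,
\begin{equation}\label{e:J0}
 \ms{u_h-r_{m,0}(L_h)\white_h}\lesssim m^{1/4}e^{-\pi\sqrt{2\nu m}} .
\end{equation}
The better bound \eqref{e:upper} uses about $\sqrt{2m}$ eigenvalues. If $J<n_h$, it
remains valid when $\Lambda_1,\dots,\Lambda_{J+1}$ are replaced by the computable
numbers $\lambda_{1,h},\dots,\lambda_{J+1,h}$. Some spectral information is
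necessary for this gain, by the following result, which is proved in
Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:family}
Let $E_h(r;\rho)$ be the error $E_h(r)$ for the operator $\rho L$. Then
\[
 \inf_{r\in\cR_m}\ \sup_{1\le\rho\le2}E_h(r;\rho)
 \eqsim\eps(h)+m^{1/4}e^{-\pi\sqrt{2\nu m}} .
\]
\end{proposition}

We can also determine the degree that is needed for a given mesh.

\begin{corollary}\label{cor:degree}
Let $m_*(h)$ be the smallest $m$ with $\cE(h,m)\le2\ms{u-u_h}$. As $h\to0$,
\[
 m_*(h)=\frac{\min\{\nu,2\}^2}{2\pi^2\nu}\,(\log h)^2
 +O\bigl(|\log h|\log|\log h|\bigr).
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:fem} and \eqref{e:J0},
$\pi\sqrt{2\nu m_*}\le\min\{\nu,2\}|\log h|+O(\log|\log h|)$. In particular,
$\log m_*=O(\log|\log h|)$. The opposite inequality then follows from
Theorem~\ref{thm:lower}(ii).
\end{proof}

\begin{remark}
For the exponential covariance in the plane ($d=2$, $\beta=3/4$) this gives
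$m_*\sim(\log h)^2/(4\pi^2)$. The calibration in \citet[Remark~3.4]{bk20} asks for
a degree that is asymptotically $16$ times as large.
\end{remark}

\section{Examples}\label{sec:examples}

In each case of Table~\ref{tab:orders} we have
$\cE(h,m)\eqsim\eps(h)+c_me^{-\pi\sqrt{2\nu m}}$, for both boundary conditions. We
now verify the hypotheses of Theorem~\ref{thm:lower} for these cases.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Domain & Operator & $c_m$\\
\midrule
interval & any & $m^{1/4-\nu/2}$\\
almost every rectangle & $\kappa^2-\Delta$ & $m^{1/4-\nu/4}$\\
unit square & $\kappa^2-\Delta$ & $m^{1/4-\nu/4}(\log2m)^{-\nu/4}$\\
almost every box in $\bbR^3$ & $\kappa^2-\Delta$ & $m^{1/4-\nu/6}$\\
unit cube & $\kappa^2-\Delta$ & $m^{1/4-\nu/4}$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Exact prefactors. In the last four rows $\kappa$ is constant.}
\label{tab:orders}
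\end{table}

\subsection{Non-stationary models on an interval}

Substitute $y=\int\bH^{-1/2}$, which ranges over an interval of some length $Y$,
and $w=\bH^{1/4}v$. This preserves the $L_2$-norm and the form domain. Since $\bH$
is Lipschitz, $\bigl|a_L(v,v)^{1/2}-\|\partial_yw\|\bigr|\lesssim\|w\|$. The
min-max principle gives $\sqrt{\lambda_j}=\pi j/Y+O(1)$. Hence \eqref{e:sep} holds
for a sufficiently large $k$.

\subsection{The Mat\'ern operator on a box}

For side lengths $l_1,\dots,l_d$, the eigenvalues are
$\kappa^2+\pi^2\sum_i\xi_ik_i^2$, where $\xi_i=l_i^{-2}$ and $(k_i)$ ranges over
$\bbN^d$ (Dirichlet) or $\bbN_0^d$ (Neumann). For
$\mathbf n\in\mathbb Z^d\setminus\{0\}$, the points $\xi$ of a bounded set with
$|\xi\cdot\mathbf n|<|\mathbf n|^{-d}$ have measure $O(|\mathbf n|^{-d-1})$. By the
Borel--Cantelli lemma, almost every $\xi$ satisfies
$|\xi\cdot\mathbf n|\gtrsim|\mathbf n|^{-d}$ for all $\mathbf n\neq0$. Then
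$\lambda_{j+1}-\lambda_j\gtrsim\lambda_j^{-d}$, which is \eqref{e:sep}.

\subsection{The square and the cube}

Here the distinct eigenvalues are $\kappa^2+\pi^2n$ for certain integers $n$. The
interval in Definition~\ref{def:res} corresponds to $n\in[x,x')$ with
$x\eqsim e^{2s}$ and $x'-x\eqsim x(\log x)^{-4}$. Different $n$ give points $s_j$
at distance $\gtrsim e^{-2s}$.

On the cube every $n\equiv3\pmod8$ occurs, because it is a sum of three odd squares
by the three-square theorem. Both hypotheses of Theorem~\ref{thm:lower}(i)
therefore hold with $\psi(x)=x$.

On the square, the values of $n$ are the sums of two squares, with some perfect
squares omitted in the Dirichlet case. By Landau's theorem, in the form given by the
Selberg--Delange method \citep[Chapter~II.5]{ten15}, the number of such $n\le x$ is
\[
 \frac{x}{\sqrt{\log x}}\Bigl(\sum_{i=0}^4\frac{\gamma_i}{(\log x)^{i}}
 +O\bigl((\log x)^{-5}\bigr)\Bigr),\qquad\gamma_0>0 .
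\]
Thus $[x,x')$ contains $\gtrsim x(\log x)^{-9/2}$ of them, and both hypotheses hold
with $\psi(x)=x(\log x)^{-1/2}$.

\section{Discussion}\label{sec:discussion}

With optimal coefficients, the two error sources of the rational SPDE approach
separate. The exponential rate in $\sqrt m$ is determined by the smoothness $\nu$
alone, whereas the algebraic prefactor depends on the number of distinct
eigenvalues.

Some questions remain. If $d\ge2$ and nothing is known about the multiplicities,
Theorem~\ref{thm:exact} still gives the exact order, but we have evaluated $Z_{2m}$
only up to a power of $m$. We do not claim that the power in
Theorem~\ref{thm:lower}(ii) is sharp. We have not computed the constants, so the
results do not rank different coefficients at small degrees such as $m\le3$.
Finally, like \eqref{e:old}, our bounds concern the method without mass lumping.

\appendix

\section{The finite element error}\label{app:fem}

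The operator $L$ is $H^2$-regular by convexity \citep[Chapter~3]{gri11}. We use
three standard facts for quasi-uniform meshes \citep[see, e.g.,][]{eg04}, namely
the Aubin--Nitsche estimate, the inverse inequality and the $H^1$-stability of
$\Pi_h$ on $V$:
\begin{equation}\label{e:standard}
 \|L^{-1}-L_h^{-1}\Pi_h\|\lesssim h^2,\qquad
 \lambda_{n_h,h}\lesssim h^{-2},\qquad
 \|\Pi_hv\|_{H^1}\lesssim\|v\|_{H^1}.
\end{equation}
Put $K:=L^{-1}$ and $K_h:=L_h^{-1}\Pi_h$. Their eigenvalues are
$a_j:=\lambda_j^{-1}$ and $b_j:=\lambda_{j,h}^{-1}$, with $b_j:=0$ for $j>n_h$. For
$j\le n_h$, the min-max principle and \eqref{e:standard} give
$0\le a_j-b_j\lesssim h^2\lesssim b_j$, so that
\begin{equation}\label{e:eigs}
 \lambda_j\le\lambda_{j,h}\lesssim\lambda_j .
\end{equation}
Let $\{f_j\}$ be an orthonormal basis of $L_2(\cD)$ with $K_hf_j=b_jf_j$. Computing
matrix elements in the two bases, we obtain for continuous $F$ the identity
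\begin{equation}\label{e:doi}
 \|F(K)-F(K_h)\|_{\rm HS}^2=\sum_{i,j}\bigl(F(a_i)-F(b_j)\bigr)^2(e_i,f_j)^2
\end{equation}
for the Hilbert--Schmidt norm. It is the simplest case of a double operator
integral \citep{bs03}.

\begin{proof}[Proof of Proposition~\ref{prop:fem}]
Using $\lambda_j\eqsim j^{2/d}$ and $4\beta=2\nu+d$, we find
\begin{equation}\label{e:epssum}
 \sum_j\lambda_j^{-2\beta}\min\{1,h^2\lambda_j\}^2
 \eqsim h^4\sum_{j\le h^{-d}}j^{\frac{4-2\nu}{d}-1}
 +\sum_{j>h^{-d}}j^{-\frac{2\nu}{d}-1}\eqsim\eps(h)^2 .
\end{equation}

\emph{Upper bound.} The quantity $\ms{u-u_h}^2$ equals \eqref{e:doi} with
$F(a)=a^\beta$, and $|a^\beta-b^\beta|\lesssim\max\{a,b\}^{\beta-1}|a-b|$. For fixed
$i$, the terms with $b_j\le a_i$ add up to at most a multiple of
\[
 a_i^{2\beta-2}\min\{a_i^2,\|(K-K_h)e_i\|^2\}
 \lesssim a_i^{2\beta-2}\min\{a_i^2,h^4\}.
\]
In the remaining terms $b_j>a_i$, so $j\le n_h$. For fixed $j$ they add up in the
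same way to at most a multiple of $b_j^{2\beta-2}\min\{b_j^2,h^4\}$. Now
\eqref{e:eigs} and \eqref{e:epssum} give $\ms{u-u_h}\lesssim\eps(h)$.

\emph{Lower bound.} We use the bubble function technique of a posteriori error
analysis. Let $v:=\Pi_he_j$ and $\tau:=\|e_j-v\|\le1$. Fix a nonzero smooth function
with values in $[0,1]$ and compact support in the open reference simplex. Let $\zeta$
be the sum of its affine copies on the elements, and put $\varphi:=\zeta v$. By
scaling, there is $c\in(0,1]$ such that
\[
 \|\varphi\|\le1,\qquad(v,\varphi)\ge c\|v\|^2=c(1-\tau^2),\qquad
 \|L\varphi\|\lesssim\|\varphi\|_{H^2}\lesssim h^{-2}.
\]
In particular, $(e_j,\varphi)\ge c-2\tau$. On each element $v$ is affine, so
$|Lv|\lesssim|\nabla v|+|v|$ there. Elementwise integration by parts and
\eqref{e:standard} give $|(v,L\varphi)|\lesssim\|v\|_{H^1}\lesssim\lambda_j^{1/2}$.
Therefore
\[
 \lambda_j(c-2\tau)\le(e_j,L\varphi)=(e_j-v,L\varphi)+(v,L\varphi)
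 \lesssim\tau h^{-2}+\lambda_j^{1/2}.
\]
This implies $\tau\gtrsim\min\{1,h^2\lambda_j\}$ for $j\ge j_0$, with $j_0$
independent of $h$. The terms with $j<j_0$ in \eqref{e:epssum} are bounded by a
multiple of the term $j=j_0$. Hence
\[
 \ms{u-u_h}^2\ge\ms{u-\Pi_hu}^2
 =\sum_j\lambda_j^{-2\beta}\|e_j-\Pi_he_j\|^2\gtrsim\eps(h)^2 . \qedhere
\]
\end{proof}

\section{Reduction to Blaschke products}\label{app:blaschke}

For $B$ as in \eqref{e:blaschke} let $P(z):=\prod_k(z+\sqrt{x_k})$. For $z>0$ and
$y\in\bbR$,
\begin{equation}\label{e:P}
 \omega(z^2)=B(z^2)P(z)^2,\qquad|\omega(-y^2)|=|P(iy)|^2 .
\end{equation}
We also use the representation
\begin{equation}\label{e:stieltjes}
 x^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t^{-\alpha}}{x+t}\rd t,
 \qquad x>0 .
\end{equation}
The first lemma is the pointwise form of \citet[Theorem~2.1]{bbl22}. We include its
short proof.

\begin{lemma}\label{lem:interp}
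For $B\in\cB_{2m}$ and $x>0$, we have
$|1-x^\beta r_B(x)|\le4|B(x)|/(1+B(x))^2$.
\end{lemma}

\begin{proof}
Let $\mathsf G[f]:=\int f\rd\varsigma-\sum_iw_if(t_i)$, which vanishes for
polynomials in $t$ of degree at most $2m-1$. For every real polynomial $Q$ of degree
at most $m$ with $Q(x)\ne0$, it follows that
\[
 x^{-\alpha}-x^{\lfloor\beta\rfloor}r_B(x)
 =\mathsf G\Bigl[\frac{\omega(-t)}{x+t}\Bigr]
 =\omega(x)\,\mathsf G\Bigl[\frac1{x+t}\Bigr]
 =\frac{\omega(x)}{Q(x)^2}\,\mathsf G\Bigl[\frac{Q(-t)^2}{x+t}\Bigr].
\]
The choice $Q(x)=\prod_i(x+t_i)$ shows that $\mathsf G[1/(x+t)]\ge0$. Next, choose
$Q(z^2)=\frac12(P(z)+P(-z))$. By \eqref{e:P}, $Q(-t)^2\le\omega(-t)$ for $t>0$, and
so $0\le\mathsf G[Q(-t)^2/(x+t)]\le x^{-\alpha}$ by \eqref{e:stieltjes}. Finally,
$Q(x)=\frac12P(\sqrt x)(1+B(x))$, whence $\omega/Q^2=4B/(1+B)^2$.
\end{proof}

The next lemma is a converse for arbitrary measures. Testing the error against
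$q^2$ times an orthogonal polynomial is in the spirit of the classical lower bounds
for Markov functions \citep[cf.][]{and88,and94}. We choose the weight by a fixed
point argument, which avoids any regularity assumption on the measure.

\begin{lemma}\label{lem:converse}
Let $\mu$ be a finite positive measure with compact support in $(0,\infty)$. Let
$r\in\cR_m$ have no pole on this support, and put $N:=2(m+m_\beta)+1$. Then there is
$B\in\cB_N$ with
\[
 \|1-x^\beta r\|_{L_2(\mu)}\ge\sin(\pi\alpha)\,\|B\|_{L_2(\mu)} .
\]
\end{lemma}

\begin{proof}
If the support has at most $N$ points, let $B$ vanish on it. Otherwise, let $I$ be
its convex hull. Write $x^{\lfloor\beta\rfloor}r=p/q$, where $p,q$ are real
polynomials of degree at most $(N-1)/2$ and $q$ has no zero on the support.

For nodes $x_1\le\dots\le x_N$ in $I$, put
\[
 G(z):=\frac{z^{1/2-\alpha}q(z^2)}{P(z)},\qquad
 \Theta(z):=\frac1\pi\int_{\bbR}\frac{z}{z^2+y^2}\,|G(iy)|^2\rd y\quad(z>0).
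\]
The function $G$ is analytic in the right half-plane, where $|G(z)|^2$ is bounded by
a multiple of $|z|^{1-2\alpha}(1+|z|)^{-2}$. It thus belongs to the Hardy space
$H^2$ and is the Poisson integral of its boundary values. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{e:poisson}
 G(z)^2\le\Theta(z),\qquad z>0 .
\end{equation}

From now on $z=\sqrt x$. The weight $W(x):=z\,P(z)^{-4}\,\Theta(z)^{-1}$ is positive,
and jointly continuous in $x\in I$ and the nodes. The monic orthogonal polynomial of
degree $N$ for $W\rd\mu$ has $N$ zeros in $I$, and the ordered zeros depend
continuously on the nodes. This defines a continuous map of the simplex
$\{x_1\le\dots\le x_N\}\subset I^N$ into itself. By Brouwer's theorem it has a fixed
point. For these nodes, $\omega$ is orthogonal in $L_2(W\rd\mu)$ to all polynomials
of degree at most $N-1$.

We evaluate
\[
 \mathcal I:=\int\Bigl(x^{-\alpha}-\frac pq\Bigr)q^2\,\omega\,W\rd\mu
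\]
in two ways. The term containing $pq$ vanishes by orthogonality. For $t>0$, the
function $\bigl(q(x)^2-q(-t)^2\omega(x)/\omega(-t)\bigr)/(x+t)$ is a polynomial in $x$
of degree at most $N-1$. Hence
\[
 \int\frac{q^2\omega}{x+t}\,W\rd\mu
 =\frac{q(-t)^2}{\omega(-t)}\int\frac{\omega^2}{x+t}\,W\rd\mu .
\]
Here $\omega(-t)$ has constant sign. By \eqref{e:P} and the substitution $t=y^2$,
\[
 \frac1\pi\int_0^\infty\frac{q(-t)^2\,t^{-\alpha}}{|\omega(-t)|\,(x+t)}\rd t
 =\frac{\Theta(z)}z .
\]
Together with \eqref{e:stieltjes} and Fubini's theorem, this gives
\[
 |\mathcal I|=\sin(\pi\alpha)\int\omega^2\,W\,\frac{\Theta(z)}z\rd\mu
 =\sin(\pi\alpha)\int B^2\rd\mu .
\]
On the other hand, inserting $\omega=BP^2$ and the definition of $W$ yields
\[
 \mathcal I=\int(1-x^\beta r)\,B\,\frac{G(z)^2}{\Theta(z)}\rd\mu .
\]
By \eqref{e:poisson}, $|\mathcal I|\le\|1-x^\beta r\|_{L_2(\mu)}\|B\|_{L_2(\mu)}$, and
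the claim follows.
\end{proof}

Define $\|B\|_{L_h}$ as in \eqref{e:Z}, with the eigenvalues of $L_h$.

\begin{lemma}\label{lem:stable}
The following statements hold uniformly in $N\in\bbN$.
\begin{enumerate}[label=\normalfont(\roman*),leftmargin=*]
\item $\bigl|\|B\|_L-\|B\|_{L_h}\bigr|\lesssim\eps(h)$ for all $B\in\cB_N$.
\item $Z_{N+1}\le Z_N\lesssim Z_{N+1}$.
\item There is $\gamma\in(0,1)$ such that for every $B\in\cB_N$ some
$\widetilde B\in\cB_N$ satisfies $\widetilde B\ge-\gamma$ on $[\lambda_1,\infty)$ and
$\|\widetilde B\|_L\lesssim\|B\|_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\sigma_k:=\frac12\log x_k$ we have
$B(e^{2s})=\prod_k\tanh\frac{s-\sigma_k}2$. This function maps the strip
$|\operatorname{Im}s|<\pi/2$ into the unit disc, and $\tanh(s/2)$ maps the strip
conformally onto the disc. The Schwarz--Pick lemma gives, for every degree,
\begin{equation}\label{e:pick}
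 \Bigl|\frac{\mathrm d}{\mathrm ds}\operatorname{artanh}B(e^{2s})\Bigr|\le\frac12
 \quad(s\in\bbR),
 \qquad\text{and thus}\qquad|xB'(x)|\le\frac14\quad(x>0).
\end{equation}

(i) Let $F(a):=a^\beta B(1/a)$ and $F(0):=0$. By \eqref{e:pick},
$|F'(a)|\le(\beta+\frac14)a^{\beta-1}$, so $|F(a)-F(b)|\lesssim|a^\beta-b^\beta|$. Now
\eqref{e:doi} and Proposition~\ref{prop:fem} give
$\|F(K)-F(K_h)\|_{\rm HS}\lesssim\eps(h)$. It remains to note that
$\|F(K)\|_{\rm HS}=\|B\|_L$ and $\|F(K_h)\|_{\rm HS}=\|B\|_{L_h}$.

(ii) The first inequality holds because each factor has modulus at most one. Let
$B\in\cB_{N+1}$ have the largest node $y$, and let $B_0\in\cB_N$ be obtained by
deleting it. Outside $(y/4,4y)$ we have $|B_0|\le3|B|$. Comparing factor by factor,
$|B_0|\le|B_0(4y)|$ on $(y/4,4y)$ and $|B_0|\ge|B_0(4y)|$ on $[4y,\infty)$. If
$(y/4,4y)$ contains an eigenvalue, then $4y>\lambda_1$, and \eqref{e:sums} gives
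\[
 \sum_{y/4<\lambda_j<4y}\lambda_j^{-2\beta}B_0(\lambda_j)^2
 \le B_0(4y)^2S(y/4)\lesssim B_0(4y)^2S(4y)\le9\|B\|_L^2 .
\]
Hence $\|B_0\|_L\lesssim\|B\|_L$.

(iii) By \eqref{e:sums} there is $R>0$ with $S(e^{2R}x)\le S(x)/2$ for all
$x\ge\lambda_1$. Put $\gamma:=\tanh\frac{R+1}2$, and let $x_*$ be the smallest
$x\ge\lambda_1$ with $|B(x)|\ge\gamma$. It exists since $B(x)\to1$ as $x\to\infty$.
Let $\widetilde B$ have the nodes $\min\{x_k,x_*\}$. Then
$|\widetilde B|\le|B|<\gamma$ on $[\lambda_1,x_*)$ and $0\le\widetilde B\le1$ on
$[x_*,\infty)$. In particular, $\|\widetilde B\|_L^2\le\|B\|_L^2+S(x_*)$. By
\eqref{e:pick}, $|B|\ge\tanh\frac12$ on $[x_*,e^{2R}x_*]$, so
$S(x_*)\lesssim\|B\|_L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
With $\mu_h:=\sum_j\lambda_{j,h}^{-2\beta}\delta_{\lambda_{j,h}}$ we have
\begin{equation}\label{e:muh}
 \ms{u_h-r(L_h)\white_h}=\|1-x^\beta r\|_{L_2(\mu_h)} .
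\end{equation}
Suppose that $B\in\cB_{2m}$ satisfies $B\ge-\gamma$ on $[\lambda_1,\infty)$ for a
fixed $\gamma<1$. Lemmas~\ref{lem:interp} and~\ref{lem:stable}(i) and
Proposition~\ref{prop:fem} then give
\begin{equation}\label{e:transfer}
 \ms{u_h-r_B(L_h)\white_h}\lesssim\|B\|_{L_h},\qquad
 E_h(r_B)\lesssim\eps(h)+\|B\|_L .
\end{equation}
Together with Lemma~\ref{lem:stable}(iii), this proves the upper bound. The nodes can
be chosen independently of $h$ by starting from a product with
$\|B\|_L\le2Z_{2m}$. Here $Z_{2m}>0$, since one of $\Lambda_1,\dots,\Lambda_{2m+1}$
always stays away from all nodes.

Conversely, let $r\in\cR_m$ with $E_h(r)<\infty$. Proposition~\ref{prop:fem} gives
\[
 \ms{u-u_h}\lesssim\eps(h)\lesssim\ms{u-\Pi_hu}\le E_h(r).
\]
Hence \eqref{e:muh} is at most a multiple of $E_h(r)$. By Lemma~\ref{lem:converse}
there is $B\in\cB_N$, $N=2m+2m_\beta+1$, with $\|B\|_{L_h}\lesssim E_h(r)$. Parts
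(ii) and (i) of Lemma~\ref{lem:stable} yield
\[
 Z_{2m}\lesssim Z_N\le\|B\|_L\lesssim\|B\|_{L_h}+\eps(h)\lesssim E_h(r). \qedhere
\]
\end{proof}

\section{Convergence analysis}\label{app:upper}

On the logarithmic scale,
\begin{equation}\label{e:U}
 |B(e^{2s})|=e^{-U(s)},\qquad U(s):=\sum_{k=1}^Ng(s-\sigma_k),\qquad
 g(s):=\log\coth\frac{|s|}2 .
\end{equation}
The series $g(s)=2\sum_{k\text{ odd}}e^{-k|s|}/k$ and the concavity of $\tanh$ show
that, for $s,t>0$ and $0<c\le1$,
\begin{equation}\label{e:g}
 \int_\bbR g=\frac{\pi^2}2,\qquad g(s+t)\le e^{-t}g(s),\qquad
 g(cs)\le g(s)+\log\frac1c .
\end{equation}
Moreover, $g(s)\le\log(1+2/|s|)$ and $|g'(s)|=1/\sinh|s|\le g''(s)$ for $s\ne0$.

The following is a version of a lemma of \citet{gan76}. We prove it for our nodes.

\begin{lemma}\label{lem:ganelius}
Let $B$ have the nodes \eqref{e:nodes}, and put $X:=\Lambda e^{2y_n}$. Then
$|B(x)|\lesssim\min\{1,x/X\}^{\nu/2}$ for all $x\ge\Lambda$.
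\end{lemma}

\begin{proof}
It suffices to consider $x=Xe^{-2y}$ with $0<y<y_n$ and $y\ne y_k$ for all $k$. Put
$v(t):=\pi\sqrt{t/\nu}$ and $\phi(t):=g(y-v(t))$. By \eqref{e:n},
\begin{equation}\label{e:logB}
 -\log|B(x)|\ge\sum_{k=1}^n\phi(k)+\frac{2\nu}{\pi^2}(y_n+1)\,g(y_n-y).
\end{equation}
We must show that the right-hand side is at least $\nu y-O(1)$.

Since $g$ is even and positive,
\[
 \int_0^\infty\phi\rd t=\frac{2\nu}{\pi^2}\int_0^\infty g(y-v)\,v\rd v
 \ge\frac{2\nu}{\pi^2}\int_\bbR g(y-v)\,v\rd v=\nu y .
\]
By \eqref{e:g}, $\int_n^\infty\phi\rd t$ is at most the last term in \eqref{e:logB}.
For $k_0:=\lceil\nu/\pi^2\rceil$ we have $\int_0^{k_0}\phi\rd t\le\nu y_{k_0}$. It
therefore remains to show that
$\int_{k_0}^n\phi\rd t\le\sum_{k=1}^n\phi(k)+3$ when $n>k_0$.

Let $v(t_*)=y$. For $t\ge k_0$ we have $v\ge1$, and $v''=-(v')^2/v$. Hence
$\phi''\ge(v')^2(g''-|g'|)(y-v)\ge0$ for $t\ne t_*$. On each interval
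$[k,k+1]\subset[k_0,n]$ not containing $t_*$, convexity gives
$\int_k^{k+1}\phi\le\frac12(\phi(k)+\phi(k+1))$. If $t_*\in(k,k+1)$, put
$\delta:=y_{k+1}-y_k$. Then $|v(t)-y|\ge\frac12\delta|t-t_*|$ on $[k,k+1]$, and
\eqref{e:g} gives
\[
 \int_k^{k+1}\phi\rd t\le g(\delta)+\int_k^{k+1}\log\frac2{|t-t_*|}\rd t
 \le\min\{\phi(k),\phi(k+1)\}+3 .
\]
Summation over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B$ have the nodes \eqref{e:nodes}. The ratios of consecutive nodes are uniformly
bounded, since $\lambda_{j+1}\lesssim\lambda_j$ and $y_{k+1}-y_k\le y_1$. Hence
$|B|\le\gamma<1$ between the smallest and the largest node, with $\gamma$ independent
of $m$ and $J$. Elsewhere $B>0$, because the degree is even. Thus \eqref{e:transfer}
applies.

The product $B$ vanishes at all eigenvalues below $\Lambda$. By
Lemma~\ref{lem:ganelius} and \eqref{e:sums},
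\begin{equation}\label{e:Bsum}
 \|B\|_L^2\lesssim\sum_{\lambda_j\ge\Lambda}\lambda_j^{-2\beta}
 \min\{1,\lambda_j/X\}^\nu
 \le X^{-\nu}\!\!\sum_{\Lambda\le\lambda_j\le X}\!\!\lambda_j^{-d/2}+S(X)
 \lesssim(1+y_n)X^{-\nu}.
\end{equation}
The maximality of $n$ in \eqref{e:n} gives $0\le2m-n\lesssim\sqrt m$, and so
$y_n=\pi\sqrt{2m/\nu}+O(1)$. Consequently
$\|B\|_L\lesssim m^{1/4}\Lambda^{-\nu/2}e^{-\pi\sqrt{2\nu m}}$. For
$J=\lfloor\sqrt{2m}\rfloor$ we have $\Lambda\ge\lambda_{J+1}\gtrsim m^{1/d}$, which
gives \eqref{e:upper}.
\end{proof}

The two variants in \S\ref{sec:comp} follow in the same way. By \eqref{e:eigs}, the
upper bounds in \eqref{e:sums} and the bound on consecutive ratios hold for the
eigenvalues of $L_h$, uniformly in $h$. In both variants $B$ vanishes at all
eigenvalues of $L_h$ below $\Lambda$. Hence \eqref{e:Bsum} holds for $\|B\|_{L_h}$,
and the first estimate in \eqref{e:transfer} applies.

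\section{Lower bounds}\label{app:lower}

We need Weyl's law with some power saving. The classical Dirichlet--Neumann
bracketing is sufficient for this.

\begin{lemma}\label{lem:weyl}
There is $c_L>0$ such that $\#\{j:\lambda_j\le x\}=c_Lx^{d/2}(1+O(x^{-1/6}))$ as
$x\to\infty$. Consequently, there is $C_0\ge1$ such that, for large $s$,
\begin{equation}\label{e:local}
 \#\{j:s\le s_j<s+\tau\}\gtrsim\tau e^{sd}\qquad\text{if }\ C_0e^{-s/3}\le\tau\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta:=x^{-1/6}$, and partition $\bbR^d$ into cubes $Q$ of side $\delta$. If $Q$
meets $\cD$, let $\bH_Q$ be a value of $\bH$ on $Q\cap\cD$. Partition $Q\cap\cD$ by the
image under $\bH_Q^{1/2}$ of a cubic grid of side $\delta^2$. Since $Q\cap\cD$ is
convex, $O(\delta^{1-d})$ tiles meet its boundary. Thus $\cD$ is divided into complete
tiles and $O(\delta^{1-2d})$ convex remnants, which have diameter $O(\delta^2)$ and
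total volume $O(\delta)$.

On a complete tile $T$, replacing $\bH$ by $\bH_Q$ changes the principal part of the
form by a factor $1+O(\delta)$, and $\kappa^2$ shifts the eigenvalues by $O(1)$. A
linear change of variables leads to the Laplacian on a cube of side $\delta^2$. As
$\delta^2\sqrt x=\delta^{-1}$, the numbers of Dirichlet and of Neumann eigenvalues up
to $x$ on $T$ are both
\[
 c_d\,|T|(\det\bH_Q)^{-1/2}x^{d/2}(1+O(\delta)),
\]
where $c_d>0$ depends only on $d$. The sum over the complete tiles is
$c_Lx^{d/2}(1+O(\delta))$ with $c_L:=c_d\int_\cD(\det\bH)^{-1/2}$.

Cut each remnant by a grid of side $c\delta^3$ into $O(\delta^{-d})$ convex pieces. The
first nonzero Neumann eigenvalue of $-\Delta$ on a convex set is at least
$\pi^2/\operatorname{diam}^2$ \citep{pw60,beb03}. For small $c$, each piece therefore
has at most one Neumann eigenvalue up to $x$. The remnants thus contribute
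$O(\delta^{1-3d})=O(\delta x^{d/2})$. Bracketing gives the first claim, and
\eqref{e:local} follows by taking differences.
\end{proof}

For a continuous measure, a lower bound for the norm of $B$ follows from Jensen's
inequality and $\int U=\pi^2N/2$. On the spectrum this argument fails, since $U$ may be
infinite at eigenvalues. We therefore truncate $g$, and we average against a measure on
the spectrum whose truncated potential is still at most $\pi^2/2$.

\begin{lemma}\label{lem:Zlower}
If the spectrum has resolution $\psi$, then, for all $N\ge2$,
\[
 Z_N\gtrsim N^{\frac14-\frac\nu{4\theta}}(\log N)^{-\frac{\nu\vartheta}{2\theta}}
 e^{-\pi\sqrt{\nu N}} .
\]
\end{lemma}

\begin{proof}
Since $Z_N$ is nonincreasing, we may assume that $N$ is large. Put
$\ell:=\pi\sqrt{N/\nu}$, and let $a_0$ be the large solution of
$\psi(e^{2a_0})=\ell$. Then
$e^{2a_0}\eqsim N^{1/(2\theta)}(\log N)^{\vartheta/\theta}$, and
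\begin{equation}\label{e:psi}
 \ell/\psi(e^{2s})\le e^{-\theta(s-a_0)},\qquad s\ge a_0 .
\end{equation}
We have to show that $\|B\|_L^2\gtrsim\ell\,e^{-2\nu a_0-2\nu\ell}$ for $B\in\cB_N$.

\emph{Step 1: truncation.} Let $M:=2\nu\ell$, $g_M:=\min\{g,M\}$ and
$U_M(s):=\sum_kg_M(s-\sigma_k)$. At each point either $U_M=U$ or $U_M\ge M$. Hence
$e^{-2U}\ge e^{-2U_M}-e^{-2M}$, and
\begin{equation}\label{e:trunc}
 \|B\|_L^2\ge\Sigma-S(\lambda_1)e^{-4\nu\ell},\qquad
 \Sigma:=\sum_je^{-4\beta s_j-2U_M(s_j)} .
\end{equation}

\emph{Step 2: a map onto the spectrum.} Let $a:=a_0+R$, where the constant $R\ge1$ is
chosen in Step~4. Define $t_0:=a$ and $t_{i+1}:=t_i+t_i^{-4}$, and let $b$ be the first
$t_i\ge a+\ell$. We call a cell $[t_i,t_{i+1})\subset[a,b)$ \emph{low} if
$t_i\le\sqrt\ell$, and \emph{high} otherwise. In a low cell we select the separated
points $s_j$ given by Definition~\ref{def:res}. In a high cell we select all indices
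$j$ for which $s_j$ lies in the cell.

Divide each cell into equal subintervals, one for each selected index. For $s$ in the
subinterval belonging to $j$, put $\hat s:=s_j$, and let $w(s)\le1$ be the length of
that subinterval. Then $|\hat s-s|\le2s^{-4}$. By Definition~\ref{def:res} and
\eqref{e:local},
\begin{equation}\label{e:w}
 w(s)\lesssim1/\psi(e^{2t_i})\ \text{ in low cells},\qquad
 w(s)\lesssim e^{-sd}\ \text{ in high cells}.
\end{equation}
Each index is used at most once, $4\beta=2\nu+d$, and $d\le3$. Therefore
\begin{equation}\label{e:Sigma}
 \Sigma\ge\int_a^b\frac{e^{-4\beta\hat s-2U_M(\hat s)}}{w(s)}\rd s
 \gtrsim\int_a^be^{-\Psi(s)}\rd s,
\end{equation}
where $\Psi(s):=2\nu s+3s\,\mathbf 1_{\{s\le\sqrt\ell+1\}}+2U_M(\hat s)$.

\emph{Step 3: the change in the potential.} For $\sigma\in\bbR$ put
$\bar\sigma:=\max\{\sigma,a\}$ and $\eta(\sigma):=(\bar\sigma-a_0)^{-2}$. We claim that
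\begin{equation}\label{e:claim}
 \int_a^b\bigl(g_M(\hat s-\sigma)-g(s-\sigma)\bigr)_+\rd s\le C_1\eta(\sigma),
\end{equation}
with $C_1$ independent of $\sigma$, $N$ and $R$.

Let $\delta:=\bar\sigma^{-4}$, and note that $\bar\sigma^{-2}\le\eta(\sigma)$. For
$s\ge a$ we have $|s-\bar\sigma|\le|s-\sigma|$. Since $a_0$ is large,
$\delta/2\le t^{-4}\le2\delta$ whenever $|t-\bar\sigma|\le1$. Hence the set
\[
 I_\sigma:=\{s\in[a,b):|s-\sigma|\le4s^{-4}\}
\]
lies in $[\bar\sigma-8\delta,\bar\sigma+8\delta]$. It meets a bounded number of cells,
and these satisfy $|t_i-\bar\sigma|\le1$. We split the integral in \eqref{e:claim} into
three parts.

If a high cell meets $I_\sigma$, then $M\lesssim\bar\sigma^2$. The part of $I_\sigma$ in
high cells thus contributes at most $16\delta M\lesssim\bar\sigma^{-2}$.

In a low cell meeting $I_\sigma$, at most one selected point has distance less than
$\frac12e^{-At_i}$ from $\sigma$. By \eqref{e:w} and \eqref{e:psi}, its subinterval
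contributes at most
$Mw\lesssim e^{-\theta(\bar\sigma-a_0)}\lesssim\eta(\sigma)$. At the other selected
points, $g(\hat s-\sigma)\le\log(1+4e^{At_i})\lesssim\bar\sigma$. Their total
contribution is $\lesssim\delta\bar\sigma\le\bar\sigma^{-2}$.

For $s\in[a,b)\setminus I_\sigma$ we have $|s-\sigma|\ge\delta$ and
$|\hat s-s|\le\frac12|s-\sigma|$. Moreover, $s^{-4}\le\delta(1+|s-\sigma|)^4$. By the
mean value theorem, this part contributes at most
\[
 \int_{[a,b)\setminus I_\sigma}\frac{2s^{-4}}{\sinh(|s-\sigma|/2)}\rd s
 \le4\delta\int_\delta^\infty\frac{(1+t)^4}{\sinh(t/2)}\rd t
 \lesssim\delta\log\frac e\delta\lesssim\bar\sigma^{-2}.
\]
This proves \eqref{e:claim}.

\emph{Step 4: a compensating weight.} Fix $R$ such that $C_1R^{-2}\le\frac12$, and let
$\chi:=1-C_1\eta$, so that $\frac12\le\chi\le1$ on $\bbR$. Since $\eta$ is
nonincreasing,
\[
 \int_\bbR\chi(s)g(s-\sigma)\rd s
 \le\frac{\pi^2}2-C_1\eta(\sigma)\int_{-\infty}^0g
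 \le\frac{\pi^2}2-C_1\eta(\sigma).
\]
Together with \eqref{e:claim}, this gives
$\int_a^b\chi(s)g_M(\hat s-\sigma)\rd s\le\pi^2/2$ for every $\sigma$. Summing over the
nodes, we obtain
\[
 2\int_a^b\chi(s)U_M(\hat s)\rd s\le\pi^2N=\nu\ell^2 .
\]

\emph{Step 5: Jensen's inequality.} The mass $Y:=\int_a^b\chi$ satisfies
$\ell-C_1/R\le Y\le\ell+1$. Since $b-a\le\ell+1$,
\[
 \frac1Y\int_a^b\chi\Psi
 \le2\nu a+\frac{\nu(\ell+1)^2+\frac32(\sqrt\ell+1)^2+\nu\ell^2}Y
 =2\nu a_0+2\nu\ell+O(1).
\]
Jensen's inequality for the probability density $\chi/Y$ on $[a,b)$ yields
\[
 \int_a^be^{-\Psi}\ge\int_a^b\chi\,e^{-\Psi}
 \ge Y\exp\Bigl(-\frac1Y\int_a^b\chi\Psi\Bigr)\gtrsim\ell\,e^{-2\nu a_0-2\nu\ell}.
\]
We insert this in \eqref{e:Sigma} and \eqref{e:trunc}. The term containing
$e^{-4\nu\ell}$ is negligible, because $a_0=O(\log\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The lower bound follows from Theorem~\ref{thm:exact} and Lemma~\ref{lem:Zlower}.
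Under the additional hypothesis, and with $J=\lfloor\sqrt{2m}\rfloor$, we have
$\psi(\Lambda_{J+1})\gtrsim\sqrt m$ for large $m$. Hence
$\Lambda_{J+1}\gtrsim m^{1/(2\theta)}(\log2m)^{\vartheta/\theta}$, and
Theorem~\ref{thm:upper} gives the matching upper bound.

(ii) Place consecutive intervals of length $C_0e^{-s/3}$ in $[s,s+s^{-4})$. By
\eqref{e:local}, each of them contains a point $s_j$. Taking one point from every second
interval shows that the spectrum has resolution $x^{1/6}$. Now apply (i).

(iii) By \eqref{e:local}, there are $\gtrsim s^{-4}e^{sd}$ indices $j$ with
$s_j\in[s,s+s^{-4})$. Take every $k$th of them. By \eqref{e:sep}, the corresponding points
have mutual distances $\gtrsim e^{-2(A'+1)s}$. The spectrum thus has resolution
$x^{d/2}$, and the second hypothesis in (i) holds by Weyl's law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
The constants in Proposition~\ref{prop:fem}, Lemma~\ref{lem:stable}(i) and
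\eqref{e:sums} are uniform over the operators $\rho L$, $1\le\rho\le2$. The upper bound
therefore follows from \eqref{e:J0} with $\Lambda=\lambda_1$.

For the lower bound, let $r\in\cR_m$ with $E:=\sup_\rho E_h(r;\rho)<\infty$. Then
$\eps(h)\lesssim E$. Apply Lemma~\ref{lem:converse} to the measure
$\int_1^2\sum_j(\rho\lambda_{j,h})^{-2\beta}\delta_{\rho\lambda_{j,h}}\,\rho^{-1}\rd\rho$.
As in the proof of Theorem~\ref{thm:exact}, we obtain a single $B\in\cB_N$,
$N=2m+2m_\beta+1$, with
\[
 E^2\gtrsim\int_1^2\|B\|_{\rho L}^2\,\frac{\mathrm d\rho}\rho
 =\int_0^\infty x^{-2\beta}B(x)^2\,\#\{j:x/2\le\lambda_j\le x\}\,\frac{\mathrm dx}x .
\]
By Lemma~\ref{lem:weyl} there is a constant $a$ such that this count is
$\gtrsim x^{d/2}$ for $x\ge e^{2a}$. With $\ell:=\pi\sqrt{N/\nu}$, Jensen's inequality
and \eqref{e:U}--\eqref{e:g} give
\[
 E^2\gtrsim\int_a^{a+\ell}e^{-2\nu s-2U(s)}\rd s
 \ge\ell\,e^{-2\nu a-\nu\ell-\pi^2N/\ell}
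 \gtrsim m^{1/2}e^{-2\pi\sqrt{2\nu m}} . \qedhere
\]
\end{proof}

\end{document}
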